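# From Weaker Stability to Deferred Acceptance: A Dichotomy for Conservative Local Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable outcomes need not exist under overlapping diversity constraints or regional quotas, and many weaker stability concepts have been proposed in response. We determine which weaker concepts can be achieved efficiently. We consider all concepts that are *local*, meaning that each school is judged only by who wants it and whom it admits, and *conservative*, meaning that they include exact stability at two elementary schools with three applicants. For each such concept, one of two alternatives holds. Either deferred acceptance, with one side proposing and with history-dependent choices by the schools, always reaches an outcome that satisfies the concept. Or no polynomial-time algorithm always finds one, unless PPAD ⊆ FP. In particular, every conservative local concept that guarantees existence is achieved by deferred acceptance or is PPAD-hard. When further schools with substitutable choice are given by an oracle, the lower bound becomes unconditional for deterministic algorithms. We apply the dichotomy in two ways, keeping the elementary schools exact and assuming PPAD ⊄ FP. For schools with additive utilities and quotas on $k\ge2$ attributes, the best stability factor achievable in polynomial time is exactly $(\sqrt k+\sqrt{k-1})^2$. For schools with priorities and $k$ overlapping quotas, the factor by which the quotas must be relaxed lies between $\Omega(k^{1/3})$ and $k$.

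## 1 Introduction

Schools often limit the number of students of each type [1], and residency programs limit the number of doctors in each region [14]. When types or regions overlap, a stable outcome may fail to exist. Aziz, Gaspers, Sun and Walsh [4] connected the two models and studied the complexity of deciding existence. Chen, Ganian and Hamm [6] later showed that this problem is $\Sigma_2^P$-complete for diversity constraints, and NP-complete without minimum quotas.

Aziz et al. ended with a design problem. They asked for a weaker concept that can always be satisfied and still yields reasonable outcomes, and they noted that no convincing one was known for general regional quotas. Two lines of work address this problem.

The first weakens stability until a combinatorial algorithm, usually a form of deferred acceptance [11], applies. Examples are soft bounds [17], fair and cutoff stable matchings [3, 15], and bounded envy [22]. Kawase and Iwasaki [16] observed that a school need not use a fixed choice function. It can run an online packing algorithm, whose competitive ratio then becomes the stability factor of the outcome.

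The second proves existence by fixed-point arguments, such as Scarf's lemma followed by rounding [7, 19]. These arguments give strong guarantees but no efficient algorithm. Csáji [8] recently proved that several of the resulting search problems are PPAD-hard.

Both lines treat one concept at a time, and they leave a basic question open. *Could some other polynomial-time algorithm achieve a concept that deferred acceptance cannot?* Maximal domain theorems [12] do not answer this. They concern a school with one prescribed choice from each applicant pool, whereas a weaker concept allows many choices. Results on deciding existence do not answer it either, since that decision is trivial for the concepts a designer wants.

**Contributions.** We show that the answer is no for all conservative local concepts, unless PPAD ⊆ FP. To each school we associate two finite games. In the *arrival game*, applicants arrive and rejections are final. In the *departure game*, applicants leave and offers are final. Theorem 5.1 gives the following dichotomy.

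- If all schools win the arrival game, or all schools win the departure game, then deferred acceptance achieves the concept in a linear number of rounds.
- Otherwise, an algorithm that always achieves the concept solves every problem in PPAD. Four fixed kinds of school and preference lists of length three suffice.

The first half extends the observation of [16]. The second half is our main result. We also prove a query lower bound that needs no complexity assumption (Theorem 5.2), and we show that the second case contains concepts that guarantee existence (Proposition 5.1).

The dichotomy turns the design problem into a question about individual schools. For markets in which the elementary schools are kept exact, we deduce that the factor of Kawase and Iwasaki is optimal among polynomial-time algorithms (Theorem 6.1). We also deduce that priority-based stability must be relaxed by a factor polynomial in the number of quotas (Theorem 6.2).

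Viewing a market as a Boolean network goes back to Mayr and Subramanian [18, 21] and Feder [10], whose gates are functions. Our gates are relations. We use the Pure-Circuit problem of Deligkas et al. [9]. Its encoding with two wires per node and two tie-breaking gadgets appears in [8]. The difficulty in general is that a school may lose its game only after many rounds, while an outcome shows it a single applicant pool. The new step that overcomes this is Proposition 4.1.

## 2 Model

### Markets

A market has students, schools and a finite set $X$ of contracts. Each contract belongs to one student and one school, and $Z_c$ denotes the contracts of school $c$ in a set $Z\subseteq X$. Each student has a strictly ordered list of acceptable contracts. An *outcome* $Y$ is a set of acceptable contracts with at most one per student.

An acceptable contract is *demanded* at $Y$ if its student weakly prefers it to her assignment, where being unmatched is worst. Let $D(Y)$ be the set of demanded contracts. Those in $D(Y)\setminus Y$ are *rejected*.

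### Local stability concepts

**Definition 1 (Local concept).** A *rule* $\Gamma$ on a finite ground set $P$ assigns to each $A\subseteq P$ a family $\Gamma(A)$ of subsets of $A$. A *local concept* $\mathcal G$ is a set of rules. In a *$\mathcal G$-market*, each school $c$ has a rule $\Gamma_c\in\mathcal G$ whose ground set is identified with $X_c$. An outcome $Y$ is *$\mathcal G$-stable* if
$$Y_c\in\Gamma_c(D(Y)_c)\quad\text{for every school }c.$$
The concept *guarantees existence* if every $\mathcal G$-market has a $\mathcal G$-stable outcome.

Thus $\Gamma(A)$ lists the admitted sets that are tolerated when the applicant pool is $A$. Any assignment of contracts to students and any preference lists are allowed.

The stability notions of [6] and [16] are local. In the absence of minimum quotas, so are the notions of stability, fairness, non-wastefulness and fairness by master list that [4] defines for school choice. For regional or common quotas [5], with regional priorities over contracts, we regard each connected cluster of overlapping regions as one school. A notion that forbids a student to block because her departure would violate a minimum quota at another school is not local.

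We single out two *elementary schools*. Each has three contracts, with priority $1\succ2\succ3$, and its rule is exact stability.

- The *unit school* has capacity one and admits its best applicant.
- The *split school* has two types, each with maximum quota one. Contract 1 has both types, contract 2 has only the first, and contract 3 has only the second. If 1 applies, it alone is admitted. Otherwise all applicants are admitted.

**Definition 2 (Conservative concept).** A local concept is *conservative* if it contains the rules of the two elementary schools.

Three requirements already force these two rules: quotas are respected, the best applicant is admitted, and nobody is rejected when all applicants fit. Both rules are also *substitutable*, meaning that there is a single choice from each pool and the rejected set grows with the pool. So neither school is an obstacle to ordinary deferred acceptance.

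### Two games

A *gate* is a relation $G\subseteq2^I\times2^O$ between inputs and outputs. We identify sets with their 0/1 vectors. The gate of a rule $\Gamma$ relates pools to rejected sets:
$$G_\Gamma=\{(A,A\setminus B):B\in\Gamma(A)\}.$$

**Definition 3 (Arrival and departure games).** In the *arrival game* of $G$, an adversary names inputs $A_1\subseteq A_2\subseteq\cdots$ one at a time, seeing all earlier replies. The school must reply with outputs $R_1\subseteq R_2\subseteq\cdots$ such that $(A_t,R_t)\in G$. In the *departure game*, all inclusions are reversed. A gate or rule *wins* a game if the school has a strategy that always has a legal reply.

If the adversary repeats an input, the school can repeat its reply. Each game is therefore effectively finite, with at most $|I|+1$ rounds, and backward induction determines the winner.

**Example 1.** Consider a school with two types of quota one and contracts $x\succ y\succ z$, whose type sets are $\{1\}$, $\{1,2\}$ and $\{2\}$. Exact stability rejects $z$ from $\{y,z\}$ but admits $z$ from $\{x,y,z\}$, so it loses both games. The rule that admits the longest feasible initial segment of the applicants is substitutable, so it wins both.

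**Proposition 2.1.** *Suppose that all rules in a $\mathcal G$-market win the arrival game, or that all win the departure game. Then deferred acceptance with winning strategies reaches a $\mathcal G$-stable outcome within $|X|+1$ rounds.*

*Proof.* For $R\subseteq X$, let $\Phi(R)$ be the set of acceptable contracts $x$ such that every contract preceding $x$ on its student's list is in $R$. The map $\Phi$ is monotone.

Start with $R_0=\emptyset$ in the arrival case (students propose) and $R_0=X$ in the departure case (schools propose). In round $t$, put $A_t=\Phi(R_{t-1})$, present $(A_t)_c$ to each school $c$, and let $R_t$ be the union of the replies. By induction both sequences increase in the first case and decrease in the second. So all moves are legal, and $A_{t+1}=A_t$ for some $t\le|X|+1$.

Now $R_t\subseteq A_t=\Phi(R_t)$. Hence $R_t$ consists of an initial segment of each list, and $Y=A_t\setminus R_t$ gives each student the next contract on her list, if there is one. Therefore $D(Y)=A_t$, and $Y$ is $\mathcal G$-stable. ∎

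## 3 Transformation from Networks to Markets

A *network* over a set of gates consists of Boolean variables and copies of those gates. Each input of each copy is a variable. Each variable is defined exactly once, either as an output of a copy or by an equation
$$v=0,\qquad v=1,\qquad v=u\wedge w,\qquad\text{or}\qquad v=u\vee w.$$
Cycles are allowed. A *solution* is an assignment that satisfies all equations and all gate relations. With auxiliary variables, a variable can be defined by any monotone circuit.

**Proposition 3.1.** *A network over the gates of finitely many fixed rules can be transformed in polynomial time into a market that uses these rules and the elementary ones, such that every stable outcome yields a solution. Each student lists at most three contracts, at distinct schools.*

*Proof.* Suppose that variable $v$ is used $m$ times, as a gate input or on the right of an equation. Create split schools $Z_0,\dots,Z_m$ for $v$, and call contract 1 of $Z_0$ the *inlet* of $v$. For $0\le j<m$, a new student lists contract 3 of $Z_j$ and then contract 1 of $Z_{j+1}$. For $1\le j\le m$, a new student, the *messenger* for the $j$-th use of $v$, lists contract 2 of $Z_j$ first.

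Given a stable outcome, set $v=1$ exactly when its inlet is demanded. By induction along the chain, each messenger of $v$ is rejected from her first choice exactly when $v=1$. We complete the lists as follows.

- For $v=1$, a new student lists only the inlet of $v$. For $v=0$, nobody lists it.
- For $v=u\wedge w$, create a unit school. The messengers of $u$ and $w$ list its contracts 1 and 2, respectively, as their second choices. The messenger of $w$ lists the inlet of $v$ third. She demands it exactly when $u=w=1$.
- For $v=u\vee w$, create a unit school and give the two messengers the same second choices. A new student lists its contract 3 and then the inlet of $v$. She demands the inlet exactly when $u=1$ or $w=1$.
- For a copy of $G_\Gamma$, create a school with rule $\Gamma$. For each of its contracts $x$, the messenger of the input variable at $x$ lists $x$ second, and lists the inlet of the output variable at $x$ third. The demanded set of the school is then the input of the copy, and its rejected set is the output.

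Every remaining contract goes to a new student who finds it unacceptable. The observations above show that the assignment is a solution. ∎

## 4 Transformation from Lost Games to Tie-Breaking Gates

### A normal form for lost games

For $d\ge0$, identify the nodes of the complete binary tree of depth $d$ with the binary words of length at most $d$. The root is the empty word $\varepsilon$.

The *tree gate* $T_d$ has an input $a_u$ and an output $y_u$ for each node $u\ne\varepsilon$. We put $y_\varepsilon=1$ by convention. Let $\chi_w$ be the input in which $a_u=1$ exactly for the nonempty prefixes $u$ of $w$, including $w$ itself. A pair $(a,y)$ belongs to $T_d$ if, for every node $w$,
$$a=\chi_w\ \text{ and }\ y_w=1\quad\Longrightarrow\quad |w|<d\ \text{ and }\ y_{w0}\vee y_{w1}=1.\tag{1}$$
Inputs that are not of the form $\chi_w$ impose no constraint. Note that $T_0$ is the empty relation.

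The *dual* $G^*$ of a gate is obtained by complementing all inputs and outputs. A gate loses the departure game exactly when its dual loses the arrival game.

We say that $G$ *implements* $H$ if there are monotone maps $f$ and $g$ such that $(f(a),R)\in G$ implies $(a,g(R))\in H$. In that case a copy of $H$ in a network can be replaced by a copy of $G$ and fixed monotone circuits. Every solution of the new network restricts to a solution of the old one.

**Lemma 4.1.** *A gate that loses the arrival game implements $T_d$ for some $d$. A gate that loses the departure game implements $T_d^*$ for some $d$.*

*Proof.* View a winning strategy of the adversary in the arrival game as a finite tree. A node $w$ is a history of legal replies. Let $A_w$ be the input named next, so that the children of $w$ correspond to the legal replies to $A_w$. Let $\mathcal R_w$ be the family of supersets of the last reply, and let $\mathcal R_\varepsilon$ contain all outputs. The sets $A_w$ increase along paths, the families are upward closed, and
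$$R\in\mathcal R_w\ \text{ and }\ (A_w,R)\in G\quad\Longrightarrow\quad R\in\mathcal R_{w'}\text{ for some child }w'\text{ of }w.\tag{2}$$

We make the tree binary while preserving these three properties. Whenever $w$ has more than two children, move two of them below a new child of $w$. Label the new child with $A_w$ and the union of their two families. Then pad the tree to a complete binary tree of some depth $d$, giving each added node its parent's input and the empty family.

Define $f(a)=A_\varepsilon\cup\bigcup_{u:a_u=1}A_u$, and let $g(R)_u=1$ exactly when $R\in\mathcal R_u$. Both maps are monotone. Since $f(\chi_w)=A_w$, property (2) gives (1). The second statement follows by applying the first to $G^*$ and complementing the arguments and values of $f$ and $g$. ∎

### Reducing the depth

Call a pair of bits $a=(a_0,a_1)$ *pure with value $b$* if $a_b=1$ and $a_{1-b}=0$. The gates of depth one impose exactly the following constraints.

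| Input $a$ | $T_1$ | $T_1^*$ |
|---|---|---|
| pure with value $b$ | $y_b=0$ | $y_{1-b}=1$ |
| $(0,0)$ | $y\ne(0,0)$ | none |
| $(1,1)$ | none | $y\ne(1,1)$ |

We call them the *tie-breaking gates*. The first level of a deeper tree gate can violate the first row, but the gate must then obey a tree gate of smaller depth. We use this by hiding further copies of the entire problem inside each gate. Violating the first row is then possible only by solving one of these copies.

**Proposition 4.1.** *Fix $d,d'\ge0$. Let $N$ be a network over $T_1$, $T_1^*$ and possibly other gates. In polynomial time one can construct a network $N_{d,d'}$ over $T_d$, $T_{d'}^*$ and the same other gates, such that any solution of $N_{d,d'}$ yields a solution of $N$ in polynomial time. Neither step evaluates the other gates.*

*Proof.* We use induction on $d+d'$. If $d=0$ or $d'=0$, take a single copy of the empty gate. This network has no solution, so the claim holds. Otherwise we replace each tie-breaking gate of $N$ by a *bundle*.

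*Construction of a bundle.* Consider a copy of $T_1$ with inputs $a_0,a_1$ and outputs $y_0,y_1$. Let $M=N_{d-1,d'}$, and number its copies of $T_{d-1}$ by $1,\dots,m$. Take two fresh copies $M_0$ and $M_1$ of $M$. Remove their gates $T_{d-1}$ but keep the variables. Write $a^{i,j}_u$ and $y^{i,j}_u$ for the input and output variables of the $j$-th removed gate of $M_i$.

Add $m^2$ copies of $T_d$, indexed by the pairs $p=(p_0,p_1)\in\{1,\dots,m\}^2$. For $i\in\{0,1\}$, copy $p$ receives
$$a_i\ \text{ at node } i,\qquad a_i\wedge a^{i,p_i}_u\ \text{ at node } iu\quad(1\le|u|\le d-1).$$
Denote its outputs by $z^p_w$, and define
$$y^{i,j}_u=\bigvee_{p:\,p_i=j}z^p_{iu}\quad(0\le|u|\le d-1),\qquad\qquad y_i=\bigwedge_{j=1}^m y^{i,j}_\varepsilon.\tag{3}$$
Here the $y^{i,j}_\varepsilon$ are new variables, and an empty conjunction is 1. Every variable is again defined exactly once.

*Claim. In any solution, either $(a,y)\in T_1$, or the variables of $M_0$ or of $M_1$ form a solution of $M$.*

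The input $a=(1,1)$ imposes no constraint.

Suppose that $a=(0,0)$. Every copy $p$ has input $\chi_\varepsilon$, so $z^p_0\vee z^p_1=1$. If $y=(0,0)$, then (3) gives indices $j_0,j_1$ with $y^{0,j_0}_\varepsilon=y^{1,j_1}_\varepsilon=0$. The copy $p=(j_0,j_1)$ would then have $z^p_0=z^p_1=0$, a contradiction. So $(a,y)\in T_1$.

The only remaining way to violate $T_1$ is that $a$ is pure with value $i$ and $y_i=1$. Then $y^{i,j}_\varepsilon=1$ for all $j$, which agrees with the convention for the root. We verify (1) for the $j$-th removed gate of $M_i$.

Let $a^{i,j}=\chi_w$ and $y^{i,j}_w=1$. By (3), some copy $p$ with $p_i=j$ has $z^p_{iw}=1$. Since $a_i=1$ and $a_{1-i}=0$, the input of this copy is exactly $\chi_{iw}$. Hence $|w|+1<d$ and $z^p_{iw0}\vee z^p_{iw1}=1$. By (3) again, $y^{i,j}_{w0}\vee y^{i,j}_{w1}=1$. So all removed gates of $M_i$ are satisfied. Its other constraints were kept, and the claim follows.

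*Dual bundles.* Complementing all variables of a network exchanges $\wedge$ with $\vee$, 0 with 1, and each gate with its dual. To replace a copy of $T_1^*$, apply the construction above with depth $d'$ and with $M$ the dual of $N_{d,d'-1}$, and dualize the result. In any solution, this bundle satisfies $T_1^*$ or contains a solution of $N_{d,d'-1}$.

*Conclusion.* Let $N_{d,d'}$ be the network obtained after all replacements, and consider any solution. If every bundle satisfies the gate it replaces, we have a solution of $N$. Otherwise a violating bundle supplies a solution of $N_{d-1,d'}$ or $N_{d,d'-1}$, and we continue by induction. Finally,
$$|N_{d,d'}|=O\!\left(|N|\cdot(|N_{d-1,d'}|+|N_{d,d'-1}|)^2\right),$$
which is polynomial in $|N|$ for fixed $d$ and $d'$. ∎

## 5 Complexity Results

### Complexity of computing a stable outcome

The following problem is PPAD-complete [9, Theorem 2.1].

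> **Pure-Circuit**
>
> **Input:** A set of nodes, and gates of two kinds such that each node is the output of exactly one gate. A NOR gate has inputs $u,v$ and output $w$. A PURIFY gate has input $u$ and outputs $v,w$.
>
> **Task:** Assign values in $\{0,1,\bot\}$ to the nodes as follows. At a NOR gate, $w=1$ if $u=v=0$, and $w=0$ if $u=1$ or $v=1$. At a PURIFY gate, at least one output is in $\{0,1\}$, and $v=w=u$ if $u\in\{0,1\}$.

The next lemma adapts the two-wire encoding of [8] to our gates.

**Lemma 5.1.** *A Pure-Circuit instance can be transformed in polynomial time into a network over $T_1$ and $T_1^*$, every solution of which yields a solution of the instance.*

*Proof.* Represent node $u$ by a pair $(u_0,u_1)$. A pure pair stands for its value, and any other pair stands for $\bot$.

For NOR, put $w_0=u_1\vee v_1$ and $w_1=u_0\wedge v_0$. If both inputs have value 0, then $w=(0,1)$, which has value 1. If one input has value 1, then $w=(1,0)$, which has value 0.

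For PURIFY, feed $u$ into a copy of $T_1$ with output $y$ and a copy of $T_1^*$ with output $y^*$. For $b\in\{0,1\}$, put
$$p_b=u_b\vee y_{1-b},\qquad q_b=u_b\wedge y^*_{1-b},$$
and set $v=(p_0,q_1)$ and $w=(q_0,p_1)$.

- If $u$ is pure, the table in Section 4 gives $p=q=u$, so $v=w=u$.
- If $u=(0,0)$, then $q=(0,0)$ and $p\neq(0,0)$. So $v=(1,0)$ or $w=(0,1)$.
- If $u=(1,1)$, then $p=(1,1)$ and $q\ne(1,1)$. Again $v=(1,0)$ or $w=(0,1)$. ∎

**Theorem 5.1 (Dichotomy).** *Let $\mathcal G$ be a conservative local concept.*

1. *Suppose that all rules of $\mathcal G$ win the arrival game, or that all win the departure game. Then $\mathcal G$ guarantees existence, and deferred acceptance finds a $\mathcal G$-stable outcome within $|X|+1$ rounds. This takes polynomial time if winning strategies can be computed in polynomial time, and in particular if $\mathcal G$ is finite.*
2. *Otherwise, Pure-Circuit instances can be transformed in polynomial time into $\mathcal G$-markets, such that every $\mathcal G$-stable outcome yields a solution in polynomial time. The markets use at most four fixed rules, and each student lists at most three contracts, at distinct schools.*

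*In case 2, no polynomial-time algorithm finds a $\mathcal G$-stable outcome in every $\mathcal G$-market unless PPAD ⊆ FP. If moreover $\mathcal G$ guarantees existence, then finding one is PPAD-hard.*

*Proof.* Case 1 is Proposition 2.1. For finite $\mathcal G$, the strategies are tables of constant size.

In case 2, some rule $\Gamma$ loses the arrival game and some rule $\Gamma'$ loses the departure game. By Lemma 4.1, their gates implement $T_d$ and $T^*_{d'}$ for constants $d$ and $d'$. Given a Pure-Circuit instance, apply Lemma 5.1 and then Proposition 4.1. Replace the tree gates by their implementations, and apply Proposition 3.1. The resulting market uses only $\Gamma$, $\Gamma'$ and the elementary rules. Every step takes polynomial time and maps solutions back in polynomial time. ∎

### Query complexity of computing a stable outcome

Now allow a market to contain, besides schools with rules in $\mathcal G$, copies of one further school whose substitutable choice function is given by an oracle. This school wins both games. In case 1, deferred acceptance therefore needs at most $|X|+1$ queries per copy.

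**Theorem 5.2.** *In case 2 of Theorem 5.1, there is $\gamma>0$ such that any deterministic algorithm that finds a stable outcome in all these markets makes at least $2^{|X|^\gamma}$ queries in the worst case, for infinitely many sizes $|X|$.*

*Proof.* We use the following theorem of Hirsch, Papadimitriou and Vavasis [13], in which all distances are in the maximum norm. There are constants $\lambda,\xi>0$ such that a deterministic algorithm needs $2^{\Omega(n)}$ evaluations, in the worst case, to find $x$ with $\|f(x)-x\|\le\xi$ for a $\lambda$-Lipschitz map $f:[0,1]^n\to[0,1]^n$.

We encode this problem by the copying and selection method of [9, Section 3]. Fix an integer $M\ge(\lambda+1)/\xi$. Put $b=nM$, $\theta_j=j(b+1)$ and $K=\theta_{M+1}$.

*Copies.* Create a pair of variables $u^{ij}$ for each $1\le i\le n$ and $1\le j\le M$. Feed each pair into a binary tree of the PURIFY networks of Lemma 5.1, with $K$ leaves. In any solution, each tree has at most one impure leaf, and all its leaves equal the root if the root is pure.

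Call an index $\ell\le K$ *good* if the $\ell$-th leaves of all $b$ trees are pure. At most $b$ indices are not good. A good index encodes a point $x^\ell$, where $x^\ell_i$ is the average value of the $\ell$-th leaves below $u^{i1},\dots,u^{iM}$.

*The oracle.* Define a Boolean function $F$ from $b$ pairs to $n$ pairs. If all input pairs are pure and encode $x$, then output $i$ is pure, with value 1 exactly when $f_i(x)>x_i$. If more than $b$ input bits are 1, all output bits are 1. In every other case they are all 0. Pure inputs have exactly $b$ ones, so $F$ is monotone. Evaluating $F$ takes at most one evaluation of $f$. For each $\ell$, apply a gate $F$ to the $\ell$-th leaves, and call its outputs $v^{\ell1},\dots,v^{\ell n}$.

*Feedback.* Using monotone threshold circuits of polynomial size, define
$$u^{ij}_1=1\iff\sum_\ell v^{\ell i}_1\ge\theta_j,\qquad\qquad u^{ij}_0=1\iff\sum_\ell v^{\ell i}_0>K-\theta_j.$$
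In a solution, let $s_i$ count the good indices $\ell$ for which $v^{\ell i}$ has value 1. Then $u^{ij}$ is pure with value 1 if $s_i\ge\theta_j$, and pure with value 0 if $s_i<\theta_j-b$. So for each $i$ at most one $u^{ij}$ is impure, and all good points lie within $1/M$ of one another.

Fix a coordinate $i$. If all good outputs $v^{\ell i}$ had value 1, then $s_i\ge\theta_M$, so $f_i(x^\ell)>x^\ell_i=1$, which is impossible. If all have value 0, then $s_i=0$, so $x^\ell_i=0=f_i(x^\ell)$. Otherwise both values occur, and the Lipschitz condition gives $|f_i(x^\ell)-x^\ell_i|\le(\lambda+1)/M$ at every good point. Hence every good point solves the fixed-point problem.

*The market.* Realize $F$ by a school with one contract per input bit and one per output bit. It admits every input contract that applies. It rejects an output contract that applies exactly when $F$ sets that bit to 1. This choice function is substitutable, and its gate computes $F$ when all output contracts are demanded.

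Now proceed as in Theorem 5.1. The market has $n^{O(1)}$ contracts and depends on $f$ only through the oracle, so the bound follows. ∎

### Existence without an efficient algorithm

Case 2 is not merely a statement about non-existence.

**Proposition 5.1.** *There is a conservative local concept with four rules that guarantees existence and falls under case 2.*

*Proof.* Take the elementary rules and two rules $\Gamma^+,\Gamma^-$ on $\{a_0,a_1,b_0,b_1\}$. Let $a\in\{0,1\}^2$ record which of $a_0,a_1$ are in the pool $A$. Under $\Gamma^+$, the rejected set is $A\cap\{b_i:y_i=1\}$ for any $y$ with $(a,y)\in T_1$. The rule $\Gamma^-$ uses $T_1^*$ instead.

From $\{b_0,b_1\}$, the rule $\Gamma^+$ must reject some $b_i$, and it loses when $a_i$ arrives. From the full pool, $\Gamma^-$ must admit some $b_i$, and it loses when $a_i$ departs.

For existence, let $r\in[0,1]^X$. Let $h_x$ be the minimum of $r$ over the contracts preceding $x$ on its student's list, with $h_x=1$ for a first choice and $h_x=0$ for an unacceptable contract. At an elementary school, the rejections are monotone formulas in the demands. Require $r$ to equal these formulas evaluated at $h$, with min and max in place of $\wedge$ and $\vee$.

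At each other school, introduce $\sigma\in[-1,1]$, and require $\sigma$ to equal the sign of $h_{a_0}-h_{a_1}$ whenever this difference is nonzero. Also require $r_{a_i}=0$ and $r_{b_i}=\min(h_{b_i},y_i)$, where
$$y=(\min(1,1-\sigma),\min(1,1+\sigma))\ \text{ for }\Gamma^+,\qquad y=(\max(0,-\sigma),\max(0,\sigma))\ \text{ for }\Gamma^-.$$
These requirements describe the fixed points of a correspondence on a box, with a closed graph and nonempty convex values. By Kakutani's theorem they can all be met.

Round each of $r,h,y$ to 1 where it exceeds $1/2$ and to 0 elsewhere. Rounding commutes with min and max, so $r$ and $h$ become sets $R$ and $\Phi(R)$, and the elementary rules hold. If exactly one of $a_0,a_1$ is demanded, then $\sigma=\pm1$ and $y$ is as required. Moreover, $y$ always has a coordinate equal to 1 under $\Gamma^+$, and a coordinate equal to 0 under $\Gamma^-$. So $\Phi(R)\setminus R$ is stable. ∎

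## 6 Algorithm Design for Weaker Stability

We apply Theorem 5.1 to two families of concepts with hard maximum quotas. Each school may set quotas on its own collection of types. In both families, markets may also contain elementary schools, which remain exactly stable.

### Schools with utilities

A school with *$k$ attributes* has $k$ partitions of its contracts into classes, a maximum quota for each class, and a positive rational weight for each contract. Following [16], its $\alpha$-stable rule allows any feasible $B\subseteq A$ whose weight is at least $1/\alpha$ times the maximum weight of a feasible subset of $A$. Let $\mathcal U_{k,\alpha}$ consist of these rules and the elementary ones, and put
$$\alpha_k=(\sqrt k+\sqrt{k-1})^2.$$
For intersections of $k$ matroids, Kawase and Iwasaki give the upper bound $\alpha_k$ and the lower bound $k$ on the stability factor. These differ by a factor approaching four.

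**Theorem 6.1.** *Let $k\ge2$. For $\alpha\ge\alpha_k$, a $\mathcal U_{k,\alpha}$-stable outcome always exists and can be found in polynomial time. For $1\le\alpha<\alpha_k$, no polynomial-time algorithm always finds one unless PPAD ⊆ FP, even if all quotas are one.*

*Proof.* The upper bound is the argument of [16]. By [2, Theorem 1] with zero cancellation cost, there is a deterministic polynomial-time online algorithm that maintains a common independent set of $k$ matroids within a factor $\alpha_k$ of the optimum, and never recalls a discarded element. This wins the arrival game. For $\alpha<\alpha_k$, we give a school with unit quotas that loses each game.

*Departure game.* Take integers $W>\alpha$ and $m>\alpha W^2$. There is a contract $g$ of weight $W^2$, and for $1\le j\le m$ there are contracts $f_j$ of weight $W$ and $e_j$ of weight 1. The contracts $g,f_1,\dots,f_m$ form a class of the first attribute. Each pair $\{f_j,e_j\}$ is a class of the second. All other classes are singletons.

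When everyone applies, the optimum is at least $m$, so the school must admit some $f_j$ or $e_j$. In the first case the adversary leaves only $\{g,f_j\}$, and in the second only $\{f_j,e_j\}$. The school is committed to the lighter contract and misses the optimum by the factor $W>\alpha$.

*Arrival game.* We use the adversary of [2], in a form that needs only finitely many contracts. Fix a small rational $\delta>0$. First a contract of weight 1 arrives, and the school must hold it.

At the start of each *stage*, the school holds a single contract $e$, of weight $w$. The adversary maintains a feasible set $F$ of earlier arrivals that shares no class with $e$. Write its weight as $\rho w$. Initially $F=\emptyset$.

For $j=1,2,\dots$, and for $i=1,\dots,k$ within each $j$, a contract $e_{j,i}$ of weight $j\delta w$ arrives. It shares its $i$-th class with $e$, and its other classes are new. After each arrival, the school must hold exactly one of $e$ and the newcomer. The stage ends when it switches to a newcomer $e_{j,i}$.

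Just before round $j$, the set $F\cup\{e_{j-1,1},\dots,e_{j-1,k}\}$ is feasible, where the second part is empty for $j=1$. Hence
$$\rho+k(j-1)\delta\le\alpha.\tag{4}$$
This bounds the length of a stage. At the switch, put $x=j\delta$. Since $e$ is feasible on its own, $x\ge1/\alpha$. Add the contracts $e_{j-1,i'}$ with $i'\ne i$ to $F$. The invariant is preserved, with new ratio
$$\rho'=\frac{\rho+(k-1)(x-\delta)}x\ge\frac\rho x+(k-1)(1-\alpha\delta).$$
Put $\beta=\alpha+k\delta$ and $u=\beta-\rho$. By (4), $0<x\le u/k$. Therefore
$$\rho'-\rho\ \ge\ \frac{k\beta}u+u-1-\beta-(k-1)\alpha\delta\ \ge\ 2\sqrt{k\beta}-1-\beta-(k-1)\alpha\delta.$$
As $\delta\to0$, the right side tends to $k-1-(\sqrt\alpha-\sqrt k)^2$, which is positive for $1\le\alpha<\alpha_k$. So for small $\delta$, each stage increases $\rho$ by a fixed positive amount. Since $\rho\le\alpha$ as long as the school replies legally, it loses within a bounded number of moves. The contracts appearing in all plays of this strategy form a finite ground set.

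Theorem 5.1 now applies. ∎

### Schools with priorities

Finally, consider the model of [4] without minimum quotas. A school has a strict priority order and maximum quotas $\eta_t$ for at most $k$ overlapping types. A binding capacity counts as one of the types.

For an integer $\alpha\ge1$, allow a feasible set $B\subseteq A$ if every rejected contract has a type $t$ such that $B$ contains at least $\lfloor\eta_t/\alpha\rfloor$ contracts of type $t$ with higher priority. For $\alpha=1$, this is exact stability. Let $\mathcal P_{k,\alpha}$ consist of these rules and the elementary ones. Reading types as regions gives a concept for clusters of $k$ regions that share a priority order.

**Theorem 6.2.** *For $\alpha\ge k$, a $\mathcal P_{k,\alpha}$-stable outcome always exists and can be found in polynomial time. For $k\ge11\alpha^3$, no polynomial-time algorithm always finds one unless PPAD ⊆ FP, even if each contract has at most two types.*

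*Proof.* For the upper bound, we count each contract towards one type only, in the spirit of [17]. Assign it to a fixed one of its types with the smallest quota. Each type $t$ admits the best $\lfloor\eta_t/\alpha\rfloor$ applicants assigned to it, and applicants with no type are admitted. This choice is substitutable and justifies every rejection. A contract of type $t$ is assigned to a type with quota at most $\eta_t$, so at most $k\eta_t/\alpha\le\eta_t$ contracts of type $t$ are admitted.

For the lower bound, let all quotas be $\alpha$. View types as vertices and contracts as edges. The admitted edges must have maximum degree at most $\alpha$, and each rejected edge must meet an admitted edge of higher priority.

*Arrival game.* Put $m=2\alpha$ and $L=2\alpha^2+1$. Take a set $H$ of $\alpha m+L$ vertices and further disjoint sets $U_1,\dots,U_L$ of $m$ vertices each. This is at most $11\alpha^3$ vertices in total. The contracts are all edges between $H$ and the sets $U_j$, with higher priority for larger $j$.

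Let $H_1=H$. In round $j$, all edges between $U_j$ and $H_j$ arrive. At most $\alpha m<|H_j|$ of them are admitted, so some $z_j\in H_j$ meets none of those admitted. Put $H_{j+1}=H_j\setminus\{z_j\}$.

Each edge $uz_j$ with $u\in U_j$ stays rejected. No later edge arrives at $z_j$, and the earlier ones have lower priority. So this rejection can only be justified at $u$. After round $L$, every vertex of every $U_j$ must therefore have an admitted edge. This gives at least $Lm=4\alpha^3+2\alpha$ admitted edges. But $H$ can accommodate only $\alpha|H|=4\alpha^3+\alpha$.

*Departure game.* Put $L=\alpha+1$. Take hubs $u_1,\dots,u_L$ and $\alpha L+1$ leaves, again at most $11\alpha^3$ vertices. There are $(\alpha+1)^L$ phases, each with its own copy of every hub–leaf edge. Earlier phases have higher priority. Within a phase, edges at hubs of larger index have higher priority. Initially all edges apply.

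The adversary ensures that all remaining edges of past phases are admitted. Call these edges *stuck*, and let $c_i\le\alpha$ be the number of them at $u_i$. At the start of a phase, it picks a leaf $h$ with no stuck edge, and removes the edges of this phase at all other leaves. Let $e_i=hu_i$ be the edges of the phase that remain.

For $i=1,\dots,L$ in turn, the adversary removes the stuck edges at $u_i$. The only remaining edges that meet $e_i$ and have higher priority are then $e_{i+1},\dots,e_L$. So the school must admit $e_i$ or some $e_j$ with $j>i$. As soon as the latter happens, the adversary ends the phase by removing all its edges except $e_j$. This must happen, since otherwise $h$ would have $\alpha+1$ admitted edges.

The phase increases $c_j$ and leaves $c_{j+1},\dots,c_L$ unchanged. Thus $(c_L,\dots,c_1)$ increases lexicographically in every phase. This vector has only $(\alpha+1)^L$ possible values, so the school cannot survive all phases.

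Theorem 5.1 now applies. ∎

## 7 Summary and Discussion

We have shown that, unless PPAD ⊆ FP, every conservative local concept that a polynomial-time algorithm can always achieve is also achieved by deferred acceptance with history-dependent choices. For finitely many kinds of school the converse holds too, and a proposed concept can be tested by solving two finite games per rule. The best efficient guarantee under any school-by-school measure of instability is then determined by these games.

The hardness proofs use exact stability at the elementary schools. We make no claim about concepts that also relax these schools, such as near-feasible stability with all quotas perturbed [7, 19]. The split school is what copies a signal, and networks that cannot copy are known to admit other algorithms [10, 18]. A classification without it remains open.

Three further questions remain. Theorems 6.1 and 6.2 do not say for which factors in the hard range an outcome still always exists. The exponent in Theorem 6.2 lies between $1/3$ and $1$. Finally, history-dependent choices need not be strategy-proof, so incentives may impose an additional cost.
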